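# ZERO-GRADIENT OPTIMALITY CONDITIONS FOR CONTINUOUS DATA AND HILBERT'S TENTH PROBLEM OVER THE RATIONALS

Claude

*Autonomous unpublished manuscript*

## I. INTRODUCTION

Messerli and Polak [1] developed second-order necessary conditions for the following problem.

**(1) Basic Problem:** Given $f:E^n\to E^1$, $r:E^n\to E^m$ and $\Omega\subset E^n$, minimize $f$ over the points of $\Omega$ at which $r$ vanishes.

We take $m\ge1$, put the candidate solution at the origin, and suppose that $F=(f,r)$ vanishes there. In their zero gradient theorem [1, (27)], each component of $F$ is replaced by its leading term, linear or quadratic, and $\Omega$ is replaced by a convex cone. The theorem allows at most one equality constraint with vanishing gradient. Its proof, by Brouwer's theorem, needs only continuity and the expansions at the origin. We ask for the strongest condition that this information supports when any number of gradients vanish.

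**(2) Definition:** A *jet* is a pair $(H,K)$. Here $K\subset E^n$ is a closed convex polyhedral cone with nonempty interior, and each component of $H=(H^0,\dots,H^m)$ is a nonzero linear form ($d_i=1$) or a quadratic form ($d_i=2$). The jet is *compatible* if there is a continuous $F$ with
$$F^i(x)=H^i(x)+o(|x|^{d_i}),\qquad i=0,\dots,m,$$
for which the origin solves (1) with $\Omega=K$.

Every necessary condition for this class of data which is expressed through $(H,K)$ must accept all compatible jets. Compatibility is therefore the strongest such condition. For jets with rational coefficients we prove the following.

- Compatibility is decidable if some gradient is nonzero, if $m\le4$, if $m$ is even, or if $K=E^n$.
- For each odd $m\ge5$, with all gradients zero, $K$ the nonnegative orthant and $n$ part of the input, deciding compatibility is at least as hard as deciding whether an integer polynomial has a rational zero.

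A 2026 preprint [2] proves that the last problem is unsolvable. Given that result, the zero gradient theorem has a complete algorithmic extension to $m$ constraints exactly when $m\le4$ or $m$ is even.

Section II reviews earlier work. Section III states the two main results, theorems (8) and (9), and Section IV proves them.

## II. A SHORT SURVEY OF EARLIER RESULTS

A zero of a map is *regular* if the derivative there is onto. The proof in [1] produces a regular zero of the leading terms of the constraints. Regular zeros also underlie the conditions of Avakov [3] and their refinements [4]. Agrachev [5] studied the topology of quadratic maps through the indices of their scalar combinations, and Arutyunov [6] obtained index conditions at abnormal minima. These works give particular conditions and do not address whether the strongest one can be tested. The hardness result of Murty and Kabadi [7] concerns fully specified polynomial problems, where local optimality is decidable by Tarski's theorem.

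The closest work is that of Franek and Krčál [8]. They translate the persistence of a zero under continuous perturbations of a given size into the problem of extending a map into a sphere, and we borrow this translation. They prove undecidability for every odd number $m\ge3$ of piecewise linear equations, or polynomial equations of unrestricted degree. Their proof rests on Čadek et al. [9], to whom we owe the idea of encoding quadratic Diophantine equations as obstructions to extension.

That argument cannot be carried over to quadratic forms by adding variables. An auxiliary equation with nonvanishing gradient makes our problem decidable, by lemma (16). Three quadratic equations also turn out to be decidable. Thus a different construction is required, and the threshold is different.

We use effective semialgebraic triangulation and Tarski's decision procedure [10], together with the following results.

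**(3) Theorem:** There are algorithms which

(i) decide whether a simplicial map from a subcomplex of a finite complex $X$ to $S^k$ extends continuously over $X$, when $k=0$ or $k$ is odd [8, 11];

(ii) decide whether two simplicial maps from a finite complex to a finite simply connected complex are homotopic [12];

(iii) compute $\pi_q(S^k)$ for $k\ge2$, with simplicial representatives of generators [13].

By simplicial approximation, maps and homotopies between finite complexes can be found by search whenever they exist.

**(4) Theorem [2]:** No algorithm decides whether a polynomial with integer coefficients, in an arbitrary number of variables, has a rational zero.

Reference [2] is a preprint; see also [14]. We use (4) only in corollary (10).

## III. THE EXACT CONDITION AND ITS LIMITS

**(5) Definition:** A polynomial map $P:E^n\to E^m$, with zero set $Z$, is *inessential* on an open set $U$ if, on each compact subset of $U$, it is a uniform limit of continuous maps without zeros.

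**(6) Lemma:** Let $U$ be open and semialgebraic. There are finite complexes $A\subset X$, deformation retracts of $U\setminus Z$ and $U$ respectively, and a simplicial map $g:A\to S^{m-1}$, for which the following are equivalent:

(i) $P$ is inessential on $U$;

(ii) $g$ extends over $X$;

(iii) for each continuous $\epsilon:U\to(0,\infty)$ there is a continuous $r_0$ on $U$, without zeros, with $|r_0-P|\le2\epsilon$.

For rational data, $(X,A,g)$ is computable.

*Proof:* Triangulate $E^n\cup\{\infty\}$ so that $U$ is a union of open simplices, on each of which the signs of the components of $P$ are constant. In the barycentric subdivision, let $X$ and $A$ be the full subcomplexes on the vertices lying in $U$ and in $U\setminus Z$. Shrinking the other barycentric coordinates to zero gives the two deformation retractions. They keep each point in its original open simplex.

Assign to each vertex of $A$ its sign vector. This defines a simplicial map $g$ to the subdivided boundary of the cross-polytope. It has the same signs as $P$, so $g\simeq P/|P|$.

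A sufficiently close approximation to $P$ on $X$ is homotopic to $P$ on $A$, through maps without zeros. Hence (i) implies (ii) by homotopy extension.

If (ii) holds, there is a map $G:U\to S^{m-1}$ and a homotopy $G_t$ on $U\setminus Z$ from $G$ to $P/|P|$. Let $\tau:[0,\infty)\to[0,1]$ be continuous, equal to $0$ on $[0,\frac12]$ and to $1$ on $[1,\infty)$. Then $r_0=\max(|P|,\epsilon)\,G_{\tau(|P|/\epsilon)}$ gives (iii). Clearly (iii) implies (i). ∎

For a jet, put $H'=(H^1,\dots,H^m)$ and $U=\{x\in\operatorname{int}K: H^0(x)<0\}$.

**(7) Theorem:** A jet is compatible if and only if $H'$ is inessential on $U$.

*Proof:* Suppose the origin is optimal, even locally. On a compact subset of $U$ we have $f(\alpha x)<0$ for small $\alpha>0$. The maps with components $\alpha^{-d_i}r^i(\alpha x)$ therefore have no zeros there, and they converge uniformly to $H'$.

Conversely, apply (6)(iii) with $\epsilon(x)=\min\{|x|^3,\operatorname{dist}(x,E^n\setminus U)\}$, and extend $r_0$ by $H'$ outside $U$. Fix $e\in\operatorname{int}K$ and set
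$$x'=x+|x|^2e,\qquad f(x)=H^0(x'),\qquad r(x)=r_0(x').$$
These functions have the required expansions. If $x\in K$ and $f(x)<0$, then $x'\in U$, so $r(x)\ne0$. ∎

**(8) Theorem:** Compatibility is decidable for the rational jets which satisfy at least one of the following:

(i) some $H^i$, $0\le i\le m$, is linear;

(ii) $m\le4$ or $m$ is even;

(iii) $K=E^n$.

**(9) Theorem:** Fix an odd $m\ge5$. From any integer polynomial one can compute a rational jet which is compatible if and only if the polynomial has a rational zero. All $m+1$ components of this jet are quadratic, and $K$ is a nonnegative orthant.

**(10) Corollary:** Assume (4), and fix an odd $m\ge5$. Compatibility of rational quadratic jets on orthants is undecidable. Moreover, consider any condition which accepts all compatible jets and whose violations can be listed by an algorithm. It accepts infinitely many incompatible jets of this kind.

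*Proof:* The first assertion follows from (9). The compatible jets can be listed by searching for the extension in (6). A condition accepting only finitely many incompatible jets would allow these to be listed too, and this would give a decision procedure. ∎

**Remark:** When all $d_i=2$, requiring $F$ to be continuously differentiable, as in [1], does not change compatibility. Take $f,r$ from the proof of (7). Choose $f_1$ smooth off the origin, with $f<f_1<f+|x|^3$ there. Then choose $r_1$ smooth off the origin, within $|x|^3$ of $r$, and nonzero on $\{f_1\le0\}\cap K\setminus\{0\}$. Write $(f_1,r_1)(\alpha\theta)=\alpha^2\Phi(\alpha,\theta)$ for $|\theta|=1$, and replace this map by $\alpha^2\Phi(\beta(\alpha),\theta)$. Here $\beta>0$ is smooth and tends to $0$ with $\alpha$ so slowly that $\alpha\beta'(\alpha)$ is bounded and $\alpha\|D\Phi(\beta(\alpha),\cdot)\|_\infty\to0$. The new map is $C^1$, has the same jet, and keeps the origin optimal.

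The difficulty remains for quadratic $f$ and $r$ when $\Omega$ is known only through a conical approximation. By [1, (3)], a convex cone $C$ is such an approximation at $0$ if each simplex spanned by $0$ and independent vectors of $C$ admits a continuous map into $\Omega$ of the form $\zeta(x)=\epsilon x+o(|x|)$, with $\epsilon>0$.

**(11) Corollary:** Fix an odd $m\ge5$. From an integer polynomial one can compute homogeneous quadratic $f,r$ and a simplicial cone $C$, with empty interior, having the following property. The polynomial has a rational zero if and only if the origin solves (1) for some closed $\Omega$ with conical approximation $C$.

*Proof:* Take $(H,K)$ from (9). On $E^n\times E^m$ put
$$f=H^0(x),\qquad r=H'(x)+\Big(\sum x_i\Big)v,\qquad C=K\times\{0\}.$$
If such an $\Omega$ exists, then $x\mapsto F(\zeta(x/\epsilon))$ is continuous near $0$ in $K$ and has leading terms $H$. The proof of (7) shows that the jet is compatible.

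Conversely, use $x'$ and $r_0$ from that proof. Let $\Omega$ consist of the origin and the points $\big(x',(r_0(x')-H'(x'))/\sum x_i'\big)$ for $x\in K\setminus\{0\}$. This closed set is the continuous image of $K$ under a map $(x,0)+O(|x|^2)$, and $r=r_0(x')$ on it. ∎

## IV. PROOFS OF THE MAIN THEOREMS

### Proof of Theorem (9)

**The arithmetic system.** We consider finite systems of equations of the form

**(12)** $\quad\sum_{t=1}^{T}\xi_{i_t}\eta_{j_t}=0,$

in integers $\xi_i,\eta_j$, with $\xi_0$ and $\eta_0$ required to be odd.

Rational solvability reduces to such a system. In the given polynomial, substitute $x_i=a_i/(1+c_1^2+\dots+c_4^2)$ and clear denominators. By the four-square theorem, the polynomial has a rational zero exactly when the new equation is solvable in rationals with odd denominators.

Auxiliary unknowns turn this equation into homogeneous quadratic equations in $\sigma_0=1,\sigma_1,\sigma_2,\dots$. Give each index $i$ a partner $i'$, with $i''=i$, and impose $\sigma_i\sigma_0+\sigma_{i'}\sigma_0=0$. Every equation can then be written as a sum of monomials. Replace $\sigma_i\sigma_j$ by $\xi_i\eta_j$, and add $\xi_i\eta_0+\xi_0\eta_{i'}=0$ for all $i$. These equations force $\xi_i/\xi_0=\eta_i/\eta_0$, which recovers $\sigma_i$. In the other direction, multiply by a common odd denominator.

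**The construction.** Write $m=2l+3$ and $k=m-1$. We use the quadratic map
$$Q(p,M,y,z,w)=(My,\;zw)\in E^{2l+1}\times\mathbb C.$$
Here $M$ is a skew-symmetric matrix of order $2l+1$, $y\in E^{2l+1}$, $z,w\in\mathbb C$, and $p\in E^3$ is a dummy variable. The vector $\operatorname{pf}M$ of signed principal Pfaffians of order $2l$ lies in the kernel of $M$. Thus $My$ is orthogonal to both $y$ and $\operatorname{pf}M$. Fix a unit vector $\nu_0$ and a skew matrix $J$ with $\operatorname{pf}J=\nu_0$ and $J^2=-I$ on $\nu_0^\perp$.

Let $D\subset\mathbb C$ be the closed unit disc. We build a polygonal multigraph $\Gamma\subset E^3$. Each vertex carries a pair of labels, each an index or the symbol $*$. Each edge $e$ carries a set $F_e\subset D\times D$.

- For each equation (12), take a cycle of length $4T$, labelled successively $(*,*),(i_t,*),(i_t,j_t),(*,j_t)$ for $t=1,\dots,T$. Its edges alternately preserve the second label and the first. They carry $\partial D\times D$ and $D\times\partial D$, respectively.
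- Add two vertices $o,o'$, labelled $(*,*)$ and $(0,0)$.
- Join any two vertices with equal first labels by an edge carrying $D\times\{1\}$. Join any two with equal second labels by an edge carrying $\{1\}\times D$.
- Join $o$ to $o'$ by two *twisted* edges, carrying $D\times\{1\}$ and $\{1\}\times D$. Parametrize each piecewise linearly by $c$, running from $1$ at $o$ to $-1$ at $o'$, and put $s=\sqrt{1-c^2}$.

Let $\Sigma\subset\Gamma\times D\times D$ have fibre $D\times D$ over each vertex and $F_e$ over each open edge $e$. Let $\Sigma_0$ be its part where $|z|=|w|=1$.

Let $Y$ consist of the points $(p,M,y,z,w)$ with $(p,z,w)\in\Sigma$, where $(M,y)=(sJ,c\nu_0)$ over the open twisted edges, and $M=0$, $|y|=1$ elsewhere. It is compact and semialgebraic.

**(13) Lemma:** One can compute a bounded open semialgebraic set $O\supset Y$ such that $Q$ is inessential on $O$ whenever the system (12) is solvable.

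*Proof:* Choose a piecewise linear map $\rho$ from a neighborhood of $\Gamma$ to $\Gamma$, close to the identity on $\Gamma$. We require that it send a neighborhood of each vertex to that vertex, and a neighborhood of each closed edge into that edge.

When $\rho(p)$ lies in an open twisted edge, put $\sigma=cy+s\operatorname{pf}M$, with $c,s$ evaluated at $\rho(p)$. Otherwise put $\sigma=y$. Then $\sigma\perp My$. Since $c^2+s^{l+1}>0$, a sufficiently small neighborhood $O$ of $Y$ has two properties:

- $\sigma\ne0$ on $O$;
- if $\rho(p)$ lies in an open edge $e$, then $(z,w)$ is within $1/4$ of $F_e$.

Such an $O$ can be found by Tarski's procedure.

Now take a solution of the system. Since $\xi_0$ and $\eta_0$ are odd, there are integers with
$$a_i=a_*+\xi_i,\quad a_0=-1-a_*,\qquad b_j=b_*+\eta_j,\quad b_0=-1-b_*.$$
Regard $S^2$ as a subset of $E^1\times\mathbb C$, with the unit circle rotating the second factor. For each integer $a$, choose a smooth $\phi_a:D\to S^2$, equal to $(0,z)$ on $\partial D$, with the north and south poles as regular values of degrees $a+1$ and $a$. We may take $\phi_{-1-a}$ to be the reflection of $\phi_a$ in the equator.

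At a vertex labelled $(i,j)$, define a map $\phi$ on $\partial(D\times D)$ by
$$\phi=w\cdot\phi_{a_i}(z)\ \text{ on }D\times\partial D,\qquad \phi=z\cdot\phi_{b_j}(w)\ \text{ on }\partial D\times D.$$
The preimages of the poles consist of circles $\{z\}\times\partial D$ and $\partial D\times\{w\}$. Circles of the same kind are unlinked, and circles of different kinds have linking number one. With a fixed sign convention, the Hopf invariant of $\phi$ is therefore
$$(a_i+1)b_j+a_i(b_j+1)=2a_ib_j+a_i+b_j.$$
Its alternating sum around the cycle of an equation is $2\sum_t\xi_{i_t}\eta_{j_t}=0$.

For an edge $e$ of such a cycle, alter $\phi$ by an element $n_e\in\pi_3(S^2)=\mathbb Z$ in a small ball interior to the solid torus $F_e$. Choose the ball away from $D\times\{1\}$ and $\{1\}\times D$, and make the same alteration at both endpoints. This adds $n_e$ to both Hopf invariants. The cycle is even and the alternating sum vanishes, so the $n_e$ can be chosen to cancel all the invariants. At $o$ and $o'$, cancel them by separate alterations.

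Now extend $\phi$ over the bidisc at each vertex, and make it independent of $p$ along each edge, using the values at $o$ on the twisted edges. We obtain $\phi=(\phi',\phi''):\Sigma\to S^2$, equal to $(0,zw)$ on $\Sigma_0$. It is continuous except that $\phi'$ changes sign where a twisted edge reaches $o'$. The vector $\sigma$ changes sign at exactly the same place.

Let $\omega:\mathbb C\to\partial D$ be continuous and equal to $z/|z|$ for $|z-1|\le\frac12$. For $0<\epsilon<\frac12$ put
$$\chi(z)=\omega(z)\max(|z|,\epsilon),\qquad \Theta=\big(\rho(p),\,z/\chi(z),\,w/\chi(w)\big).$$
The map $\Theta$ takes $O$ into $\Sigma$, and
$$Q_\epsilon=\big(My+\epsilon\,\phi'(\Theta)\,\sigma,\ \ \chi(z)\chi(w)\,\phi''(\Theta)\big)$$
is continuous on $O$. It has no zeros, because $\sigma\perp My$, $\sigma\neq0$ and $\phi\ne0$. It equals $Q$ where $|z|,|w|\ge\epsilon$. Elsewhere it differs from $Q$ by at most a constant times $\epsilon$. ∎

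**(14) Lemma:** If $Q$ is a uniform limit of continuous maps without zeros on a compact neighborhood of $Y$, then the system (12) is solvable.

*Proof:* Let $\mathcal T=\{(\nu,h):|\nu|=1,\ h\perp\nu,\ |h|\le1\}$ be the tangent disc bundle of $S^{2l}$. Let $(\Sigma',\Sigma_0')$ be $(\Sigma,\Sigma_0)$ with the open twisted edges removed. For small $\delta>0$, map $\mathcal T\times\Sigma'$ into the given neighborhood by
$$M=\delta(h\nu^{\mathsf T}-\nu h^{\mathsf T}),\qquad y=\nu.$$
Over a twisted edge take $h\perp\nu_0$, $|h|\le1$, $(z,w)\in F_e$, and put
$$M=sJ+\delta c\,(h\nu_0^{\mathsf T}-\nu_0h^{\mathsf T}),\qquad y=c\nu_0-\delta sJh.$$
This joins the point $(\nu_0,h)$ over $o$ to the point $(-\nu_0,h)$ over $o'$. In both formulas $My=\delta h$.

On the resulting compact polyhedron, $Q=(\delta h,zw)$. By the hypothesis and homotopy extension, the polyhedron has a map $G$ to $S^k$ which equals the normalization of $(h,zw)$ wherever $|h|=1$ or $|zw|=1$.

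On $\mathcal T\times\Sigma'$, the normalization $G_0$ of
$$\big(h+(1-|h|)(1-|zw|)\nu,\ zw\big)$$
has the same boundary values. Adding a growing multiple of $\nu$ deforms $G_0$ to a map factoring through $S^{2l}$. Hence $G_0$ is null-homotopic.

Glue two copies of $\mathcal T\times\Sigma'$ along the set where $|h|=1$ or $|zw|=1$, and map them by $G$ and $G_0$. The pullback of the generator of $H^k(S^k;\mathbb Z)$ has square zero and vanishes on the second copy. Since that copy is a retract, the pullback comes from a unique class
$$d\in H^k\big((\mathcal T,\partial\mathcal T)\times(\Sigma',\Sigma_0')\big),\qquad\text{and}\quad d^2=0.$$

The pair $(\Sigma',\Sigma_0')$ has no relative cells of dimension less than two. Its relative 2-cells are the discs $D\times\{1\}$ and $\{1\}\times D$ at the vertices. The Künneth formula gives $d=\tau\times\alpha$, where $\tau$ is the Thom class and $\alpha\in H^2(\Sigma',\Sigma_0')$. Since $S^{2l}$ has Euler number two, $\tau^2$ is twice a generator. Therefore

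**(15)** $\quad 2\alpha^2=0.$

Because vertices with equal labels are joined, the values of $\alpha$ on the two discs at a vertex $(i,j)$ are integers $a_i$ and $b_j$ depending only on the respective labels. Put $\xi_i=a_i-a_*$ and $\eta_j=b_j-b_*$.

The part $N$ of $\Sigma$ over the cycle of an equation is a compact orientable 4-manifold with boundary $N\cap\Sigma_0$. Its orientation agrees with the complex orientation on alternate bidiscs. In $N$, each of the sets $\{z=0\}$ and $\{w=0\}$ is a disjoint union of 2-spheres, with normal bundles trivialized by $z$ and $w$ respectively.

Comparison on the relative 2-cells shows that $\alpha|_N$ is dual to the sum of these spheres, with coefficients $a_i$ and $b_j$. The two families meet only at the centers of the bidiscs, transversally and with alternating signs. Thus
$$\pm\alpha^2[N,\partial N]=2\sum_t(a_*b_*-a_{i_t}b_*+a_{i_t}b_{j_t}-a_*b_{j_t})=2\sum_t\xi_{i_t}\eta_{j_t}.$$
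By (15), every equation holds.

It remains to check parity. Consider the $k$-cell $\{h\perp\nu_0,\ |h|\le1\}\times D\times\{1\}$, first over $o$ with $\nu=\nu_0$, and then over $o'$ with $\nu=-\nu_0$. The values of $d$ on these two cells are $\pm a_*$ and $\pm a_0$. They are the degrees obtained by gluing $G$ to $G_0$ along the boundary of the cell.

The two restrictions of $G$ are homotopic relative to the boundary, along the twisted edge. The two restrictions of $G_0$ map into opposite hemispheres and take the boundary homeomorphically to the equator. The two degrees consequently differ by one, so $\xi_0$ is odd. The other twisted edge shows that $\eta_0$ is odd. ∎

**Passage to an orthant.** Compute a compact rational polyhedron $Y'\subset O$ containing $Y$ in its interior. Triangulate it and subdivide barycentrically, so that pairwise adjacent vertices always span a simplex. Let the vertices be $v_1,\dots,v_n$, and put
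$$Lx=\sum x_iv_i,\qquad H'=Q\circ L,\qquad H^0=\sum_{\substack{i<j\\ v_i,v_j\text{ not adjacent}}}x_ix_j-\gamma\Big(\sum x_i\Big)^2.$$
The cost is a form of Motzkin–Straus type [15]. On the standard simplex $\Delta$, its first sum vanishes exactly on a subcomplex $Y''$ which $L$ maps homeomorphically onto $Y'$. We can therefore compute a rational $\gamma>0$ with $L(\Delta\cap\{H^0<0\})\subset O$. Let $K$ be the nonnegative orthant.

If the system is solvable, (13) and homogeneity show that $H'$ is inessential on $U$. Conversely, suppose $H'$ is inessential on $U$. The translates $Y''+t(1,\dots,1)$ lie in $U$ for small $t>0$. Letting $t\to0$ shows that $Q$ is a uniform limit of maps without zeros on $Y'$, so (14) applies. Theorem (7) completes the proof. ∎

### Proof of Theorem (8)

We say that the zeros of $P$ can be *displaced* in $U$ if there is a continuous vector field $\theta$ such that $x\mapsto x+t\theta(x)$ moves each compact subset of $Z\cap U$ off $Z$ for all small $t>0$. This holds if $Z$ lies in a hyperplane. It also holds if $DP(x)\theta(x)\ne0$ on $Z\cap U$.

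**(16) Lemma:** Let $m\ge3$. There is a procedure for the rational data of (6) which never answers incorrectly, and which decides inessentiality whenever the zeros can be displaced.

*Proof:* The set $X_0=X\cap Z$ is the full subcomplex on the vertices outside $A$. Let $X_1$ and $A_1$ be the sets where the total barycentric weight on $X_0$ is at least $\frac12$ and exactly $\frac12$. The deformation retraction of $X\setminus X_0$ onto $A$ turns $g$ into a map $g_1$ on $A_1$. By gluing and homotopy extension, $g$ extends over $X$ exactly when $g_1$ extends over $X_1$.

Search for a map $s:X_1\to A_1$ homotopic in $X_1$ to the identity. If one is found, every extension of $g_1$ is homotopic to $g_1\circ s$. An extension then exists exactly when $g_1\circ s|_{A_1}\simeq g_1$, and (3)(ii) decides this.

Suppose the zeros can be displaced. A small displacement, followed by the retraction $U\to X$, deforms $X_0$ within $X_1$ into $X_1\setminus X_0$. Moreover, $X_1$ deformation retracts onto $X_0$, and $X_1\setminus X_0$ onto $A_1$. Hence the search succeeds. ∎

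**(17) Lemma:** Let $Q:E^n\to E^3$ be a homogeneous quadratic map with symmetric bilinear form $B$. Let $U$ be an open set disjoint from $V=\{x:B(x,\cdot)=0\}$. Then at least one of the following holds:

(a) $Q$ is inessential on $U$;

(b) the class in $H^2(U\setminus Z;\mathbb Z/2)$ induced by $Q/|Q|$ does not extend to $U$;

(c) the zeros of $Q$ can be displaced in $U$.

*Proof: Step 1. Reductions.* If $\lambda\cdot Q\ge0$ for some $\lambda\ne0$, then $Q+\epsilon\lambda$ gives (a). If some form $\lambda\cdot Q$ has kernel $V$, its gradient gives (c). A regular zero in $U$ gives (b), by a small linking sphere.

Suppose $Q$ has a regular zero $h$, but none in $U$. If $x\in Z\cap U$ and $B(x,h)=0$, then $x+th$ is a zero for every $t$, and is regular for all but finitely many $t$. This is impossible, so $\theta=h$ gives (c).

We may thus assume that $Q$ has no regular zeros, and that for each $\lambda\ne0$ the form $\lambda\cdot Q$ is indefinite with kernel larger than $V$.

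*Step 2. Zeros of rank one.* At such a zero, $B(x,\cdot)=\ell(\cdot)v$. We claim that at most two lines $E^1v$ occur.

Let $x_i$ be such zeros with pairwise independent $v_i$. By symmetry $B(x_i,x_j)=0$, so
$$Q\Big(y+\sum t_ix_i\Big)=Q(y)+2\sum t_i\ell_i(y)v_i.$$
Three independent $v_i$ would give a regular zero of $Q$. If $0\ne\lambda\perp v_1,v_2$, so would a regular zero $y$ of $\lambda\cdot Q$ with $\ell_1(y)\ell_2(y)\ne0$. The indefinite form $\lambda\cdot Q$ must therefore be a multiple of $\ell_1\ell_2$, with $\ell_1,\ell_2$ independent. This cannot hold for all pairs among three coplanar $v_i$, and the claim follows.

*Step 3. A normal form.* Choose $\lambda$ so that $q=\lambda\cdot Q$ has maximal rank and $\lambda$ is not orthogonal to any line from Step 2. Take $x\in\ker q\setminus V$. As $\lambda$ varies slightly the rank is constant, so $x$ can vary smoothly in the kernel. Differentiation gives
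$$\dot\lambda\cdot B(x,\cdot)+\lambda\cdot B(\dot x,\cdot)=0.$$
Evaluation at $x$ shows that $Q(x)=0$ throughout the family. Hence $B(x,\dot x)=0$, and evaluation at $\dot x$ gives $q(\dot x)=0$.

By the choice of $\lambda$, the map $B(x,\cdot)$ has rank two and image $\lambda^\perp$. As $\dot\lambda$ ranges over $\lambda^\perp$, the vectors $\dot x$ therefore form a $q$-isotropic plane $\Pi$ meeting $\ker q$ trivially. Thus $q$ has at least two positive and two negative squares.

Change coordinates in the range so that $q=Q_3$, and choose a complement $W$ of $E^1x$. For $y\in W$,
$$Q(sx+y)=\big(sy_1+q_1(y),\ sy_2+q_2(y),\ q(y)\big),$$
with $y_1,y_2$ independent linear forms. Put
$$c=y_1Q_2-y_2Q_1=y_1q_2-y_2q_1.$$
A regular zero of $(q,c)$ in $W$ with $(y_1,y_2)\ne0$ would give a regular zero of $Q$ on solving for $s$. So there is none.

*Step 4. Either $q$ divides $c$, or (c) holds.* Suppose $q$ does not divide $c$.

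First let $q$ have rank at least five. The graded ring $\mathbb R[W]/(q)$ is factorial, by the Klein–Nagata theorem [16]. Some prime factor $\pi$ of $c$ has odd degree and odd multiplicity. Being odd, $\pi$ changes sign on the connected smooth part of the real quadric $q=0$, so its real zeros have codimension one there.

If the multiplicity were one, a general such point would be a regular zero of $(q,c)$. It would also have $(y_1,y_2)\ne0$, since $\pi$ cannot divide both forms. Hence the multiplicity is three. Then $\pi$ is linear and $Z\subset\{\pi=0\}$.

Now let $q$ have rank four. The common kernel of $y_1,y_2$ is the $q$-orthogonal complement of $\Pi$, on which $q$ vanishes. So $q=y_1p_1+y_2p_2$ in suitable coordinates $(y_1,y_2,p_1,p_2,\kappa)$ on $W$. The whole real quadric is parametrized by
$$(y_1,y_2)=a_1(b_1,b_2),\qquad(p_1,p_2)=a_2(b_2,-b_1),\qquad\kappa\text{ free}.$$
In these variables $c=a_1c'$, where $c'=b_1Q_2-b_2Q_1$ is a nonzero polynomial. It has bidegree $(2,3)$ in $(a,b)$, if $\kappa$ is given bidegree $(1,1)$.

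A simple irreducible factor of $c'$ which changes sign and is not proportional to $a_1$ would give a forbidden regular zero. Some factor has odd second degree and odd multiplicity, so that multiplicity is three. Hence $c'=\pi(b)^3\gamma(a)$, with $\pi$ linear and $\gamma$ quadratic. For the same reason, $\gamma$ cannot have two independent real linear factors. Its real zeros thus lie on a line $\alpha(a)=0$. The product $\alpha(a)\pi(b)$ is a nonzero linear form in $(y_1,y_2,p_1,p_2)$ which vanishes on $Z$.

In both cases $Z$ lies in a hyperplane, and (c) holds.

*Step 5. The case in which $q$ divides $c$.* Now $\langle u,Q\rangle\equiv0$ for a linear map $u:E^n\to E^3$ of rank at least two.

Suppose some such $u$ has rank two. In suitable coordinates, $u=(u_1,u_2,0)$ and $Q=(tu_2,-tu_1,Q_3)$ for a linear form $t$. This form is independent of $u_1,u_2$, since no combination of the $Q_i$ is semidefinite. If $Q_3$ were indefinite on $\{u=0\}$, it would have a regular zero there with $t\ne0$, which would be regular for $Q$. So we may take $Q_3\ge0$ on $\{u=0\}$. Then $Q+\epsilon(u_1,u_2,1)$ has no zeros, and (a) holds.

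Otherwise $u$ has rank three, and exactness of the Koszul complex gives $Q=u\times v$ with $v$ linear. Every nontrivial combination of $u$ and $v$ is orthogonal to $Q$. Each has rank three, since rank two is excluded and smaller rank would make some $\lambda\cdot Q$ vanish.

At $x\in Z\cap U$, the vectors $u(x),v(x)$ span a line $\Lambda_x$, because $x\notin V$. Recombining so that $v(x)=0$ shows that $Q$ is locally a section of $u^\perp$ transverse to zero. Thus $Z\cap U$ is a manifold of codimension two, and $DQ$ identifies its normal bundle with $\Lambda^\perp$.

If $\Lambda$ is orientable, a partition of unity gives a field $\sigma=\alpha u+\beta v$, with continuous coefficients, which is nonzero on $Z\cap U$. Since $\sigma\perp Q$, the maps $Q+\epsilon\sigma$ give (a).

If not, take a smooth loop in $Z\cap U$ along which $\Lambda$ is nonorientable. The small normal circles over it form a mod 2 cycle in $U\setminus Z$ which bounds in $U$. A general vector of $S^2$ is orthogonal to $\Lambda$ at an odd number of points of the loop. Hence $Q/|Q|$ has odd degree on this cycle, and (b) holds. ∎

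We can now prove (8). By (6) and (7), we must decide whether $g$ extends over $X$. We may suppose that $A$ is nonempty. By (3)(i), we may also suppose that $k=m-1$ is even and positive.

*Some component is linear.* If $H^0$ is linear, then $U$ is convex. So $g$ extends exactly when it is null-homotopic, and (3)(ii) applies. If another component is linear, then $Z$ lies in a hyperplane and (16) applies. From now on all components are quadratic.

*The case $m=3$.* Put $Q=H'$. If some $x_0\in V$ lies in $U$, the identity $Q(x_0+tx)=t^2Q(x)$ lets us replace $U$ by the convex set $E^n$. Otherwise, test (17)(b) by linear algebra; if it holds, $g$ does not extend. If it fails, run the procedure (16) alongside a search for an extension. By (17), one of them stops.

*The case $K=E^n$.* Here $X\simeq S^q$, where $q+1$ is the negative index of $H^0$. Find such an equivalence, and let $i:A\to S^q$ be its restriction. We must decide whether $g\simeq\varphi\circ i$ for some $\varphi\in\pi_q(S^k)$. If this group is finite, (3)(ii) and (3)(iii) suffice. Otherwise, by Serre's theorem, $q=k$ or $q=2k-1$, and $\varphi=\varphi_0+d\psi$. Here $\varphi_0$ ranges over a finite group, $\psi$ is fixed, and $d\in\mathbb Z$. It remains to restrict $d$ to a computable finite set.

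For a map $j$ from $A$ to a sphere, let $e(j)$ be the rational pullback of the fundamental class. If the sphere is even-dimensional and $e(j)=0$, let $h(j)$ be the rational Hopf invariant, computed by squaring in the mapping cone. The map is rationally null-homotopic exactly when these invariants, where defined, vanish. We have:

- for $q=k$, $e(\varphi i)=d\,e(i)$, and $h(\varphi i)=d^2h(i)$ if $e(i)=0$;
- for $q=2k-1$, $e(\varphi i)=0$ and $h(\varphi i)=d\,h(\psi)\,e(i)$, with $h(\psi)\ne0$.

If $i$ is not rationally null-homotopic, comparison with $g$ leaves at most two values of $d$.

If it is, then so are the maps $c_d=(\iota_1+d\iota_2)\circ i:A\to S^q\vee S^q$, where $\iota_1,\iota_2$ are the inclusions. Rationalization is finite-to-one on homotopy classes of maps from a finite complex to a simply connected finite complex [17, II.5]. So the $c_d$ fall into finitely many classes. The self-equivalence $\iota_1\mapsto\iota_1+\iota_2$, $\iota_2\mapsto\iota_2$ takes $c_d$ to $c_{d+1}$. Hence the sequence is periodic, and (3)(ii) finds a period. Since $\varphi\circ i\simeq(\varphi_0\vee\psi)\circ c_d$, it is enough to test one period. ∎

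## Conclusion

For continuous data described by their linear or quadratic leading terms on a polyhedral cone, theorem (7) is the strongest necessary condition of optimality. For rational jets it can be tested by an algorithm, except possibly when all gradients vanish, the cone is not the whole space, and the number of equality constraints is odd and at least five. For each such number, the test already contains Hilbert's tenth problem over the rationals when the cone is an orthant.

Both main theorems are unconditional; only the passage to undecidability uses [2]. We have not classified the corresponding problem for twice continuously differentiable data on a fixed cone, where fewer perturbations are available.
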